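\documentclass[12pt,reqno,paper=letter,abstracton]{scrartcl}
\usepackage[authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newcommand{\mC}{\mathcal{C}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\assume}[1]{\noindent\fbox{\parbox{0.88\textwidth}{#1}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Full Implementation of Social Utility Maximization without Convexity, Using Short Messages and Mixed Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sinha and Anastasopoulos showed that a sum of strictly concave valuations can be maximized under linear constraints by a mechanism with short messages, all of whose pure Nash equilibria are efficient. For three or more risk-neutral agents, we remove both the concavity of the valuations and the convexity of the constraints. The feasible set may be any compact subset of $\R_+^N$ containing the origin, and a valuation may be any function whose derivative has bounded variation, such as any $C^2$ function.

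Our mechanism is deterministic and uses $6N-5$ real numbers in total. It is feasible and budget balanced at every message profile. Every global optimum is the allocation of a Nash equilibrium. This equilibrium is mixed in general and can be taken pure for convex problems. Every coarse correlated equilibrium with integrable messages is efficient with probability one and individually rational in expectation. If a bound on the valuations is known, the welfare loss of any play with small average regret $\varepsilon$ is $O(\sqrt{\varepsilon})$. We also show that Lipschitz mechanisms with finite-dimensional messages cannot do without mixing, and that compact, continuous, balanced mechanisms cannot do without a third agent.
\end{abstract}

\section{Introduction}

A network designer who wants to maximize the sum of its users' valuations has two difficulties. The valuations are private, and they are entire functions, too long to be reported. For convex problems, prices resolve both. \citet{SA15} turned this observation into a general mechanism for strictly concave valuations and a class of linear constraints. Each agent quotes a demand and one price for each constraint that involves him. Their main theorem is \textbf{full implementation}: pure Nash equilibria (NE) exist, and each of them is optimal and individually rational. Their allocation is always feasible. A variant balances the budget off equilibrium when demand is feasible and every constraint involves at least five agents.

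Later work added communication over a graph \citep{HA19}, private constraints \citep{ZH19}, and convergent learning algorithms \citep{FGT19,SA20,GSK26}. All of it concerns convex problems. For instance, the recent mechanism of \citet{GSK26} assumes strongly concave valuations, and it guarantees the capacity constraints and budget balance at equilibrium. Convexity is essential to this approach, which identifies equilibria with Karush--Kuhn--Tucker (KKT) points. Yet real-time traffic, minimum rates and wireless interference all lead to nonconvex problems, in which a KKT point need not be optimal.

There is a known obstacle to going further. \citet{Cal77} showed that, under regularity conditions, no finite-dimensional message can verify efficiency in economies with increasing returns. \citet{NS06} showed that verifying efficiency amounts to exhibiting personalized nonlinear prices, and \citet{Rou14} used communication bounds of this kind to limit the efficiency of approximate equilibria of simple combinatorial auctions. General implementation theory needs no convexity \citep{Mas99}, and it now covers mixed and correlated equilibria \citep{CKSX22,BCS25}. But its agents report whole preference profiles, and the finite mechanisms of the last two papers use lotteries and a finite set of states.

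Our starting point is that a nonlinear price need not appear in any single message. A risk-neutral agent responds only to the \emph{mean} of the tariff he faces, and every smooth tariff is the mean of random tariffs described by two numbers each. The task is to make self-interested agents randomize correctly in every equilibrium, while the allocation stays feasible and the taxes sum to zero.

We consider $N\ge3$ agents with quasi-linear expected utility, a compact feasible set containing the origin, and valuations whose derivatives have bounded variation. Our contributions are the following.
\begin{itemize}
\item We give a deterministic mechanism that fully implements the set of global optima with $6N-5$ real numbers, whatever the number of constraints (Theorem~\ref{thmain}). No concavity, convexity, interiority or uniqueness is assumed. A NE always exists, and a pure NE exists if the problem is convex.
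\item Efficiency holds at every coarse correlated equilibrium, hence at every pure, mixed or correlated equilibrium. Individual rationality holds there in expectation. If the designer knows no bound on the valuations, some messages are unbounded and we require them to be integrable.
\item Feasibility and strong budget balance hold at every message profile.
\item If a bound on the valuations is known, all no-regret learning achieves the optimal welfare in time average, with an explicit rate (Theorems~\ref{throbust} and~\ref{thlearn}).
\item Three agents are necessary among balanced mechanisms with compact message spaces and continuous outcomes. Mixing is necessary among Lipschitz mechanisms with finite-dimensional messages (Lemmas~\ref{lemtwo} and~\ref{lempure}).
\end{itemize}
We know of no earlier mechanism that fully implements exact optima on such a nonconvex class with finite-dimensional messages.

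Several ingredients are borrowed. Paying a player for setting prices against excess demand goes back to \citet{AD54}. Letting other agents, arranged in a cycle, set an agent's price is due to \citet{Hur79} and \citet{Wal81}. Objections play the role of the challenges of \citet{Mas99}, and \citet{BCS25} also apply a quadratic scoring rule to the event of a challenge. Representing a function as an average of simple ones is standard in approximation theory \citep{Bar93,Bre93}, and \citet{RZ21} use randomization to shorten communication in auctions. Adding the gains from fixed deviations is the method of \citet{Rou15} and \citet{CCDP16}.

Section~\ref{secCP} states the problem and Section~\ref{secmech} defines the mechanism. Section~\ref{secres} proves full implementation and the two necessity results. Section~\ref{secoff} treats play away from equilibrium. Section~\ref{secgen} covers discontinuous valuations and vector allocations.

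\section{Motivation and Centralized Problem}\label{secCP}

\subsection{Nonconvex allocation problems in communications}

\subsubsection*{Unicast transmission with real-time traffic}
Link capacities confine the users' rates to a polytope. A voice or video stream is nearly worthless below some rate and gains little far above it. Its valuation is therefore sigmoidal \citep{She95}, and the social utility can have many local maxima.

\subsubsection*{Public goods with a minimum scale}
If all agents consume one facility, then $x_1=\dots=x_N$. If the facility is either absent or built at a scale of at least $d>0$, the common value lies in the disconnected set $\{0\}\cup[d,D]$. Local public goods and discrete transmission rates give similar sets.

\subsection{General Centralized Problem}

Let $\mN=\{1,\dots,N\}$. Agent $i$ receives a quantity $x_i$ and values it at $v_i(x_i)$. The designer wishes to solve
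\begin{equation}\label{CP}
W^\star=\max_{x\in\mC}W(x),\qquad W(x)=\sum_{i\in\mN}v_i(x_i).\tag{CP}
\end{equation}
Additive constants affect neither optima nor incentives, so we normalize $v_i(0)=0$. We call \eqref{CP} \emph{convex} if $\mC$ is convex and every $v_i$ is concave.

\subsection{Assumptions}

\begin{itemize}
\item[(A1)] \assume{$\mC$ is a compact subset of $[0,D]^N$ that contains $0$.}
\item[(A2)] \assume{For each $i$, $v_i(z)=\int_0^z g_i(u)\,du$, where $g_i$ has bounded variation on $[0,D]$.}
\end{itemize}
We take $g_i$ right-continuous on $[0,D)$ and left-continuous at $D$, and put
\[
\|v_i\|=|g_i(D)|+\operatorname{Var}_{[0,D]}g_i .
\]
Since $|g_i|\le\|v_i\|$, the function $v_i$ is $\|v_i\|$-Lipschitz. Every $C^2$ function satisfies (A2), with $\|v\|=|v'(D)|+\int_0^D|v''|$. So does every continuous piecewise linear function and every Lipschitz concave function.
\begin{itemize}
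\item[(A3)] \assume{An agent who pays the tax $t_i$ has utility $v_i(x_i)-t_i$, and he maximizes its expectation.}
\item[(A4)] \assume{$N\ge3$.}
\end{itemize}

\subsection{Supporting tariffs}

The KKT conditions no longer characterize the optimum. We use random tariffs in place of Lagrange multipliers. A \emph{simple tariff} is a function
\[
z\mapsto p\min(z,\tau),\qquad p\in\R,\ \tau\in[0,D].
\]
It charges the unit price $p$ on the first $\tau$ units. The choice $\tau=D$ gives a linear price.

\begin{lemma}[\textbf{Random Tariffs}]\label{lemrep}
If $v_i$ satisfies (A2), there is a probability measure $\mu_i$ on $[-\|v_i\|,\|v_i\|]\times[0,D]$ such that
\[
v_i(z)=\int p\min(z,\tau)\,d\mu_i(p,\tau)\qquad\text{for all }z\in[0,D].
\]
\end{lemma}
\begin{proof}
If $\|v_i\|=0$, take $p=0$. Otherwise consider the signed measure $\nu=g_i(D)\delta_D-dg_i$ on $(0,D]$. Its total variation is $\|v_i\|$, and $\nu((u,D])=g_i(u)$ for $0\le u<D$. By Fubini's theorem,
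\[
\int\min(z,\tau)\,d\nu(\tau)=\int_0^z\nu((u,D])\,du=v_i(z).
\]
Draw $\tau$ from $|\nu|/\|v_i\|$ and set $p=\|v_i\|\,\frac{d\nu}{d|\nu|}(\tau)$.
\end{proof}

Write $\mU=\{2,\dots,N\}$. Functions $(\psi_i)_{i\in\mU}$ \emph{support} a point $x^\star\in\mC$ if
\begin{subequations}
\begin{gather}
x_i^\star\text{ maximizes }v_i-\psi_i\text{ on }[0,D]\text{ for each }i\in\mU,\label{sup1}\\
x^\star\text{ maximizes }v_1(\xi_1)+\sum_{i\in\mU}\psi_i(\xi_i)\text{ over }\xi\in\mC.\label{sup2}
\end{gather}
\end{subequations}

\begin{lemma}[\textbf{Support}]\label{lemsup}
Every solution $x^\star$ of \eqref{CP} is supported by $\psi_i=v_i$. If \eqref{CP} is convex, $x^\star$ is also supported by linear functions $\psi_i(z)=p_iz$ with $|p_i|\le\|v_i\|$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, extend $v_i$ to a concave function on $\R$ with slope $g_i(0)$ to the left of $0$ and slope $g_i(D)$ to the right of $D$. The finite concave function $W$ is maximized over the convex set $\mC$ at $x^\star$. It therefore has a supergradient $p$ at $x^\star$ with $p^\top(\xi-x^\star)\le0$ for all $\xi\in\mC$ \citep[Theorem~27.4]{Roc70}. Each $p_i$ is a supergradient of $v_i$ at $x_i^\star$. This gives $|p_i|\le\|v_i\|$ and \eqref{sup1}. Finally, for $\xi\in\mC$,
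\[
v_1(\xi_1)-v_1(x_1^\star)+\sum_{i\in\mU}p_i(\xi_i-x_i^\star)\le p^\top(\xi-x^\star)\le0.\qedhere
\]
\end{proof}

\section{Mechanism}\label{secmech}

Agent $1$ is the \emph{planner} and the agents in $\mU$ are \emph{users}. Arrange the users in a cycle, and let $i^+$ be the successor of $i$. By (A4), $i^+\ne i$. User $i$ is the \emph{monitor} of user $i^+$. The planner proposes an allocation. Each user may object to it and ask for another quantity, on terms set by his monitor.

Let $X_i$ be the projection of $\mC$ on coordinate $i$. Let $\mR=[0,1]$ if $\mC$ is convex, and $\mR=\{0,1\}$ otherwise. The planner announces a proposal $w\in\mC$. User $i$ announces
\[
s_i=(y_i,\ r_i,\ p_{i^+},\ \tau_{i^+},\ k_{i^+}).
\]
Here $y_i\in X_i$ is his demand, and $r_i\in\mR$ is the strength of his objection, with $r_i=0$ meaning none. The last three entries carry the index of the user to whom they apply. Thus each user $j$ faces a tariff and an objection fee,
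\[
\varphi_j(z)=p_j\min(z,\tau_j)\ \text{ with }\tau_j\in[0,D],\qquad k_j\in[0,c],
\]
and he chooses neither. The mechanism also involves a fine $F$. It has two versions.
\begin{itemize}
\item \emph{Capped.} The designer knows $B>0$ with $\|v_i\|\le B$ for all $i$. Prices lie in $[-B,B]$, and $F=2BD$, $c=3NBD$. The messages consist of $N+5(N-1)=6N-5$ numbers.
\item \emph{Uncapped.} No bound is known. Prices lie in $\R$ and $c=1$. The planner also announces $F\in[0,\infty)$, and all entries other than the prices and $F$ are as before.
\end{itemize}
As written, the uncapped version has one more number. It can be saved by merging two entries of a user's message, as explained at the end of Section~\ref{sectax}.

\paragraph{Information assumptions}
The set $\mC$, the number $D$ and, in the capped version, the bound $B$ are public. The designer knows nothing else about the valuations beyond (A2).

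\paragraph{Equilibrium notions}
Let $\hu_i(s)=v_i(x_i(s))-t_i(s)$, with $x$ and $t$ defined below. A \emph{distribution of play} is a Borel probability measure on message profiles under which the prices and $F$ are integrable. This condition makes all payoffs integrable. It is automatic in the capped version and for pure profiles. The \emph{regret} of agent $i$ and the total regret are
\[
R_i=\max\Big\{0,\ \sup_{s_i'}\E\big[\hu_i(s_i',s_{-i})-\hu_i(s)\big]\Big\},\qquad\varepsilon=\sum_{i\in\mN}R_i .
\]
A \emph{coarse correlated equilibrium} (CCE) is a distribution of play with $\varepsilon=0$ \citep{MV78}. A NE is a CCE with independent messages. Every correlated equilibrium is a CCE. By Fubini's theorem, a bounded random deviation drawn independently of $s$ also gains at most $R_i$.

\subsection{Allocation}

For each user fix a Borel map $e_i:X_i\to\mC$ such that the $i$th coordinate of $e_i(y)$ is $y$. It completes a demand to a feasible allocation. In general, let $e_i(y)$ be the lexicographically least point of $\mC$ with $i$th coordinate $y$. If $\mC$ is convex, we instead pick $\xi\in\mC$ with $\xi_i=\max X_i$ and put $e_i(y)=(y/\xi_i)\,\xi$, or $e_i=0$ if $\xi_i=0$.

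The objection of user $i$ acts on allocations through the map
\[
M_i(\xi)=(1-r_i)\,\xi+r_i\,e_i(y_i).
\]
The mechanism applies these maps to the proposal in order:
\begin{equation}\label{alloc}
x=M_N\circ\dots\circ M_2(w).
\end{equation}
When $\mR=\{0,1\}$, the last objector gets his demand, and the proposal stands if nobody objects. We write
\[
z_i=(1-r_i)w_i+r_iy_i
\]
for the quantity that $i$ would get if no other user objected. We write $x^{-i}$ for the allocation \eqref{alloc} with $r_i$ replaced by $0$.

\subsection{Taxes}\label{sectax}

Put $\rho=\sum_{j\in\mU}r_j$, $\rho_{-i}=\rho-r_i$ and $m_i=\min(r_i,\rho_{-i})$. User $i$ pays a bill $a_i$, out of which his monitor receives a commission $b_i$:
\begin{subequations}
\begin{align}
a_i&=\varphi_i(z_i)+k_ir_i+Fm_i,\\
b_i&=\varphi_i(z_i)-\varphi_i(w_i)+k_ir_i-\frac{k_i^2}{2c}.
\end{align}
\end{subequations}
The planner receives what is left. The taxes are therefore
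\begin{equation}\label{tax}
t_i=a_i-b_{i^+}\quad(i\in\mU),\qquad t_1=-\sum_{i\in\mU}\Big(\varphi_i(w_i)+\frac{k_i^2}{2c}+Fm_i\Big).
\end{equation}

Each term has one purpose. Through $\varphi_i(z_i)-\varphi_i(w_i)$, a monitor whose tariff has mean $v_i$ collects whatever $i$ would gain by objecting alone. The fee terms form a quadratic scoring rule, maximized in expectation at $k_i=c\,\E r_i$. They make objecting costly for a user who tends to object, and leave it free for one who does not. A fixed positive fee would instead protect inefficient proposals. The fine applies only to simultaneous objections and covers their effect on one another.

If $\mC$ is convex, the capped mechanism has compact convex message spaces and a Lipschitz outcome function.

\paragraph{Message count in the uncapped version}
If $\mR=\{0,1\}$, user $2$ can send the single number $y_2+2Dr_2$ in place of the pair $(y_2,r_2)$. If $\mC$ is convex, we restrict $r_2$ to $\{0,1\}$ in this version and do the same. The proofs below use only the deviations $r_i=0$ and $r_i=1$, so they are unaffected. Both versions then use $6N-5$ numbers.

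\section{Equilibrium Results}\label{secres}

We first check feasibility and budget balance, and bound the interference between objections. One family of deviations then shows that objections and fees vanish at every CCE. A second family gives efficiency and individual rationality. Finally we construct equilibria. Throughout, (A1)--(A4) hold and
\[
H=D\max_{i\in\mN}\|v_i\| .
\]

\begin{lemma}[\textbf{Feasibility and Budget Balance}]\label{lemfeas}
At every message profile, $x\in\mC$ and $\sum_{i\in\mN}t_i=0$. Hence $\sum_{i\in\mN}\hu_i(s)=W(x)$.
\end{lemma}
\begin{proof}
Each $M_i$ maps $\mC$ into itself, because either $\mC$ is convex or $r_i\in\{0,1\}$. Since $i\mapsto i^+$ permutes $\mU$, we have $\sum_{i\in\mU}t_i=\sum_{i\in\mU}(a_i-b_i)=-t_1$.
\end{proof}

\begin{lemma}[\textbf{Interference}]\label{lemint}
At every message profile and for every $i\in\mU$,
\begin{subequations}
\begin{gather}
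|v_1(x_1)-v_1(w_1)|\le H\rho,\label{int1}\\
|v_i(x_i)-v_i(z_i)|\le H\rho_{-i},\label{int2}\\
|v_i(x_i)-v_i(x_i^{-i})-v_i(z_i)+v_i(w_i)|\le2Hm_i.\label{int3}
\end{gather}
\end{subequations}
\end{lemma}
\begin{proof}
In the maximum norm, $M_j$ is nonexpansive and moves each point of $\mC$ by at most $Dr_j$. Deleting $M_j$ from a composition of these maps therefore changes the result by at most $Dr_j$. Deleting maps one at a time gives $|x_1-w_1|\le D\rho$ and
\[
|x_i-z_i|,\ |x_i^{-i}-w_i|\le D\rho_{-i},\qquad|x_i-x_i^{-i}|,\ |z_i-w_i|\le Dr_i .
\]
Every valuation is $(H/D)$-Lipschitz, so \eqref{int1} and \eqref{int2} follow. Pairing the four terms of \eqref{int3} in the two ways just displayed bounds its left side by $2H\rho_{-i}$ and by $2Hr_i$.
\end{proof}

\begin{lemma}[\textbf{Sufficient Fine}]\label{lemfine}
For each $i\in\mU$, the inequality $Fm_i\ge2Hm_i$ holds at every profile of the capped mechanism. It holds almost surely at every CCE of the uncapped mechanism.
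\end{lemma}
\begin{proof}
In the capped version, $F=2BD\ge2H$. In the uncapped version, let the planner deviate to the proposal $0$ and a fine $F'$. Since $\varphi_i(0)=0$ and $|v_1|\le H$, his expected payoff is then at least $-H+F'\sum_i\E m_i$. At a CCE this is at most the finite number $\E\hu_1$, for every $F'\ge0$. Hence each $m_i$ is almost surely zero.
\end{proof}

The next lemma is the main step. A user who deviates from a correlated distribution replaces his whole message, so his roles as objector and as monitor must be handled together.

\begin{lemma}[\textbf{Vanishing Objections}]\label{lemobj}
Every distribution of play of the capped mechanism, and every CCE of the uncapped mechanism, satisfies
\begin{equation}\label{key}
\sum_{i\in\mU}\Big(c^2(\E r_i)^2+\E k_i^2\Big)\le2c\,\varepsilon .
\end{equation}
In particular, at every CCE, $r_i=k_i=0$ almost surely for all $i\in\mU$.
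\end{lemma}
\begin{proof}
Put $\kappa_j=c\,\E r_j\in[0,c]$. Consider the following deviation of user $i$, where $j=i^+$. He sets $y_i=r_i=0$, quotes the fee $\kappa_j$, and draws $(p_j,\tau_j)$ from the measure $\mu_j$ of Lemma~\ref{lemrep}. These prices are allowed in both versions.

The allocation becomes $x^{-i}$ and his bill becomes $\varphi_i(w_i)$. The quantities $w_j$, $r_j$ and $z_j$ do not depend on his message. Averaged over his own draw, his payoff against $s_{-i}$ is therefore
\[
u_i'=v_i(x_i^{-i})-\varphi_i(w_i)+v_j(z_j)-v_j(w_j)+\kappa_jr_j-\frac{\kappa_j^2}{2c}.
\]
By \eqref{tax} and budget balance, the users' payoffs at $s$ add up to
\[
\sum_{i\in\mU}\hu_i(s)=\sum_{i\in\mU}\Big(v_i(x_i)-\varphi_i(w_i)-\frac{k_i^2}{2c}-Fm_i\Big).
\]
Subtract, and reindex the terms in $j=i^+$. The tariffs cancel, leaving
\begin{align*}
\sum_{i\in\mU}\big(u_i'-\hu_i(s)\big)
={}&\sum_{i\in\mU}\Big(v_i(x_i^{-i})-v_i(x_i)+v_i(z_i)-v_i(w_i)+Fm_i\Big)\\
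&+\sum_{i\in\mU}\Big(\kappa_ir_i-\frac{\kappa_i^2}{2c}+\frac{k_i^2}{2c}\Big).
\end{align*}
By \eqref{int3} and Lemma~\ref{lemfine}, each term of the first sum on the right is almost surely nonnegative. The second sum has expectation $\frac1{2c}\sum_i\big(c^2(\E r_i)^2+\E k_i^2\big)$. The left side has expectation at most $\sum_{i\in\mU}R_i\le\varepsilon$.
\end{proof}

\begin{lemma}[\textbf{Price Taking}]\label{lemtake}
For every distribution of play, every $\xi\in\mC$ and every $i\in\mU$,
\begin{subequations}\label{take}
\begin{align}
\E\hu_1+R_1&\ge v_1(\xi_1)+\sum_{j\in\mU}\E\varphi_j(\xi_j)-H\,\E\rho,\\
\E\hu_i+R_i&\ge v_i(\xi_i)-\E\varphi_i(\xi_i)-\E k_i-\E\big[(H+F)\rho_{-i}\big].
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Let the planner propose $\xi$, with fine $0$ in the uncapped version. By \eqref{int1} his valuation is at least $v_1(\xi_1)-H\rho$. By \eqref{tax} he receives at least $\sum_j\varphi_j(\xi_j)$.

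Let user $i$ announce $y_i=\xi_i$, $r_i=1$ and $p_{i^+}=\tau_{i^+}=k_{i^+}=0$. Then $z_i=\xi_i$, so by \eqref{int2} his valuation is at least $v_i(\xi_i)-H\rho_{-i}$. His bill is at most $\varphi_i(\xi_i)+k_i+F\rho_{-i}$, and the commission he earns is zero.
\end{proof}

\begin{lemma}[\textbf{Efficiency and Individual Rationality}]\label{lemeff}
At every CCE, $W(x)=W^\star$ almost surely, and $\E\hu_i\ge v_i(0)$ for all $i\in\mN$.
\end{lemma}
\begin{proof}
The regrets in \eqref{take} are zero, and by Lemma~\ref{lemobj} so are the terms in $\rho$, $\rho_{-i}$ and $k_i$. Take $\xi$ optimal and add the $N$ inequalities. The tariffs cancel, and Lemma~\ref{lemfeas} gives $\E W(x)\ge W^\star$. Since $x\in\mC$, we always have $W(x)\le W^\star$, so equality holds almost surely. Taking $\xi=0$ gives $\E\hu_i\ge0=v_i(0)$.
\end{proof}

\begin{lemma}[\textbf{Existence}]\label{lemex}
For every solution $x^\star$ of \eqref{CP} there is a NE whose allocation is $x^\star$ with probability one. If \eqref{CP} is convex, there is such a NE in pure strategies.
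\end{lemma}
\begin{proof}
By Lemmas~\ref{lemrep} and~\ref{lemsup}, $x^\star$ is supported by functions $\psi_i$ that are means of random simple tariffs with $|p_i|\le\|v_i\|$. In the convex case these tariffs can be taken nonrandom. Let the planner propose $x^\star$, with fine $0$ in the uncapped version. Let each user $i$ set $y_i=r_i=k_{i^+}=0$ and independently draw a tariff with mean $\psi_{i^+}$. The allocation is $x^\star$.

If the planner deviates and proposes $w$, then $x=w$ and no fines are due. His expected payoff is $v_1(w_1)+\sum_i\psi_i(w_i)$. By \eqref{sup2} he gains nothing.

If user $i$ deviates, then $\rho_{-i}=0$, so $x_i=z_i$ and $m_i=0$. He faces the fee $k_i=0$. Since $r_{i^+}=0$, the commission he earns is $-k_{i^+}^2/(2c)\le0$. His expected payoff is thus at most $v_i(z_i)-\psi_i(z_i)$. By \eqref{sup1} this is at most $v_i(x_i^\star)-\psi_i(x_i^\star)$, which is his expected payoff without the deviation.
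\end{proof}

\begin{theorem}[\textbf{Full Implementation}]\label{thmain}
Assume (A1)--(A4). The uncapped mechanism has the following properties, and so does the capped mechanism if $\max_i\|v_i\|\le B$.
\begin{enumerate}
\item[(i)] At every message profile, the allocation is feasible and the taxes sum to zero.
\item[(ii)] Every solution of \eqref{CP} is, with probability one, the allocation of some possibly mixed NE.
\item[(iii)] At every CCE, and hence at every pure or mixed NE, the allocation solves \eqref{CP} with probability one and each agent $i$ has expected utility at least $v_i(0)$. In the uncapped version, equilibria are understood to have integrable prices and fine.
\item[(iv)] If \eqref{CP} is convex, the NE in (ii) can be taken pure.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Lemma~\ref{lemfeas}. Part (iii) is Lemma~\ref{lemeff}. Parts (ii) and (iv) are Lemma~\ref{lemex}.
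\end{proof}

\citet{SA15} assume strictly concave $C^2$ valuations and an optimum that lies inside a box $[0,D]^N$. Intersecting their constraint set with that box gives a convex instance of our problem. For $N\ge3$ and known $D$, the uncapped mechanism therefore has all the properties asserted in their full implementation theorem, including the existence of a pure NE.

The unbounded fine of the uncapped version leaves the planner without a best reply at some profiles, a feature criticized by \citet{Jac92}. The capped version uses no unbounded message.

\subsection{Strong Budget Balance with two agents}

Assumption (A4) cannot be dropped for mechanisms that are as regular as the capped one is on convex sets. Obstructions for two agents are known in pure strategies \citep{KN90}. The following one allows mixing.

\begin{lemma}[\textbf{Three Agents Are Needed}]\label{lemtwo}
Let $N=2$ and $\mC=\{(q,q):0\le q\le1\}$. Consider a mechanism with compact metric message spaces, a continuous feasible outcome function, and $t_1+t_2=0$ everywhere. Then there are linear valuations of arbitrarily small norm for which some pure or mixed NE is inefficient with positive probability.
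\end{lemma}
\begin{proof}
Suppose not. Extend $q$ and $g=-t_1$ to mixed strategies by taking expectations. Fix $a,b\in\R$. For small $\eta>0$, the game with valuations $\eta aq$ and $\eta bq$ has a mixed NE $\sigma^\eta$, because it is compact and continuous \citep{Gli52}.

Let $\pi$ be any saddle point of the zero-sum game $g$, so that $g(\pi_1,\sigma_2^\eta)\ge g(\sigma_1^\eta,\pi_2)$. Add the two conditions that agent $i$ does not gain by playing $\pi_i$, use this inequality, and divide by $\eta$. We get
\begin{equation}\label{two}
(a+b)\,q(\sigma^\eta)\ge a\,q(\pi_1,\sigma_2^\eta)+b\,q(\sigma_1^\eta,\pi_2).
\end{equation}
Along a sequence $\eta\to0$, the profiles $\sigma^\eta$ converge weakly. By continuity, the limit is a saddle point of $g$ and satisfies \eqref{two} for every saddle point $\pi$.

Let $\sigma$ be such a limit for $(a,b)=(2,-1)$, and $\sigma'$ one for $(a,b)=(1,-2)$. Efficiency gives $q(\sigma)=1$ and $q(\sigma')=0$. Saddle points are interchangeable, so we may take $\pi=(\sigma_1,\sigma_2')$. For $\sigma$, \eqref{two} reads $1\ge2-q(\pi)$. For $\sigma'$, it reads $0\ge q(\pi)$. These contradict each other.
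\end{proof}

Two agents can still use our mechanism with the help of a third participant whose allocation and valuation are identically zero. If he acts as a user, his tax is almost surely zero at every CCE, by Lemma~\ref{lemobj}.

\subsection{Pure strategies}

Part (iv) of Theorem~\ref{thmain} cannot be extended to nonconcave valuations by any Lipschitz mechanism with finite-dimensional messages. This is a version of the theorem of \citet{Cal77}, and the proof uses his device of environments in which a whole frontier is optimal.

\begin{lemma}[\textbf{Mixing Is Needed}]\label{lempure}
Let $\mC=\{x\in\R_+^N:\sum_ix_i\le1\}$ and $D=1$. Consider a mechanism whose message spaces are subsets of Euclidean spaces and whose outcome function is feasible and Lipschitz. Then there are smooth nondecreasing valuations with $\|v_i\|\le2$ for which either no pure NE exists or some pure NE is inefficient.
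\end{lemma}
\begin{proof}
Suppose not, and let the message profiles lie in $\R^n$. Take an $(n+1)$-dimensional space of smooth functions with compact support in $(0,1)$. Let $\mathcal F$ be its open subset on which $\int|f''|<1/2$. For $f\in\mathcal F$ put
\[
v_1^f(z)=z+f(z),\qquad v_2^f(z)=z-f(1-z),\qquad v_i^f=0\quad(i\ge3).
\]
The first two valuations have slope at least $1/2$ and norm at most $3/2$. The optimal welfare is $1$, and every point $(z,1-z,0,\dots,0)$ attains it. Choose a pure NE $s^f$, and let $U_f$ be the payoff of agent $1$ there.

We claim that for each open interval $J\subset(0,1)$, agent $1$ has replies to $s^f_{-1}$ with $x_1\in J$ and payoff arbitrarily close to $U_f$. Otherwise there is $\eta>0$ such that all replies with $x_1\in J$ pay at most $U_f-\eta$. In particular $x_1(s^f)\notin J$. Add to $v_1^f$ a nonzero smooth function $\beta$ supported in $J$, with $0\le\beta\le\eta$ and $\int|\beta''|\le1/2$. The new valuation is nondecreasing and has norm at most $2$. The profile $s^f$ is still a NE with welfare $1$, while the optimum now exceeds $1$. This contradiction proves the claim.

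Let $x_1$ and $t_1$ be $\Lambda$-Lipschitz. Fix $f,h\in\mathcal F$ and $z\in[0,1]$, and put $d=|s^f-s^h|$. By the claim there are replies to $s^f_{-1}$ along which $x_1\to z$ and the payoff tends to $U_f$. Against $s^h_{-1}$, the same replies change $x_1$ and $t_1$ by at most $\Lambda d$ each. Since $s^h$ is a NE and $v_1^h$ is $2$-Lipschitz,
\[
U_h\ge U_f+h(z)-f(z)-3\Lambda d .
\]
Exchanging $f$ and $h$ and taking $z=0$ gives $U_f\ge U_h-3\Lambda d$. Hence $h(z)-f(z)\le6\Lambda d$, and by symmetry $\max|h-f|\le6\Lambda d$. So $s^f\mapsto f$ is a well-defined Lipschitz map from a subset of $\R^n$ onto $\mathcal F$. This is impossible, because Lipschitz maps do not increase Hausdorff dimension.
\end{proof}

On this same environment, for $N\ge3$, the capped mechanism with $B=2$ is Lipschitz and satisfies (i)--(iii).

\section{Off-equilibrium Results}\label{secoff}

Agents who do not know one another's valuations cannot be expected to start at an equilibrium. This is the reason \citet{SA15} give for requiring feasibility off equilibrium, and they leave the learning properties of their mechanism open. In our mechanism every round of repeated play is feasible and balanced, by Lemma~\ref{lemfeas}. We now bound the welfare. In this section the mechanism is capped, (A1)--(A4) hold, and $\max_i\|v_i\|\le B$.

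\begin{theorem}[\textbf{Welfare and Regret}]\label{throbust}
Every distribution of play with total regret $\varepsilon$ satisfies
\[
W^\star-\E W(x)\le\varepsilon+4N\sqrt{BD\,\varepsilon}.
\]
\end{theorem}
\begin{proof}
Add the inequalities \eqref{take} with $\xi$ optimal. We have $\sum_{i\in\mU}\rho_{-i}=(N-2)\rho$ and $H+(N-2)(H+F)\le(3N-5)BD\le c$. Therefore
\[
W^\star-\E W(x)\le\varepsilon+\sum_{i\in\mU}\big(\E k_i+c\,\E r_i\big).
\]
The last sum consists of $2(N-1)$ terms. By the Cauchy--Schwarz inequality, the bound $(\E k_i)^2\le\E k_i^2$ and \eqref{key}, it is at most $\sqrt{2(N-1)\cdot2c\varepsilon}\le4N\sqrt{BD\varepsilon}$.
\end{proof}

\subsection{No-regret learning}

Let $s^1,\dots,s^T$ be any sequence of message profiles, and apply Theorem~\ref{throbust} to its empirical distribution. Then $\E W(x)$ is the average welfare, and $R_i$ is the positive part of the average regret of agent $i$ against his best fixed message. So the average welfare tends to $W^\star$ along every path of play on which these regrets tend to zero. The agents need not use the same algorithm. It remains to show that low regret can be achieved.

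\begin{lemma}[\textbf{Finite Sets of Messages}]\label{lemnet}
For each integer $K\ge2$ there is a set of at most $K^N$ messages of the planner, and a set of at most $K^5$ messages of each user, with the following property. Every message of an agent has a replacement in his set that changes his payoff by at most $3c/K$, whatever the others announce.
\end{lemma}
\begin{proof}
Divide $[0,D]^N$ into $K^N$ equal cubes, and pick a point of $\mC$ in each cube that meets $\mC$. Moving $w$ within a cube changes $v_1(x_1)$ and each $\varphi_i(w_i)$ by at most $BD/K$. The planner's payoff changes by at most $NBD/K\le c/K$.

For user $i$, with $j=i^+$, at most $K$ allowed values per entry suffice to approximate $y_i,r_i,p_j,\tau_j,k_j$ within $D/K$, $1/K$, $B/K$, $D/K$, $c/K$ respectively. The maps in \eqref{alloc} act coordinatewise, and the $i$th coordinate of $e_i(y_i)$ is $y_i$. So $x_i$ and $z_i$ change by at most $2D/K$, even if $e_i$ is discontinuous. Each of $v_i(x_i)$, $\varphi_i(z_i)$, $Fm_i$ and $\varphi_j(z_j)-\varphi_j(w_j)$ then changes by at most $2BD/K$. Each of $k_ir_i$ and $k_jr_j-k_j^2/(2c)$ changes by at most $c/K$. The total is at most $(8BD+2c)/K\le3c/K$.
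\end{proof}

We use the standard guarantee for exponential weights \citep[Corollary~4.2]{CL06}. With $n$ actions, horizon $T$ and payoffs in an interval of length $1$, against arbitrary adaptive opponents, the realized cumulative regret is at most $\sqrt{(T/2)\ln n}+\sqrt{(T/2)\ln(1/\delta)}$ with probability at least $1-\delta$. To run this algorithm here, an agent needs only his own valuation and the past messages.

\begin{theorem}[\textbf{Learning}]\label{thlearn}
Let $T\ge2$. If each agent runs exponential weights on his set from Lemma~\ref{lemnet} with $K=T$, then
\[
W^\star-\E\Big[\frac1T\sum_{\ell=1}^TW\big(x(s^\ell)\big)\Big]=O\Big(N^2BD\Big(\frac{\ln T}{T}\Big)^{1/4}\Big),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
A user's payoff has absolute value at most $5BD+3c/2\le3c$. The part of the planner's payoff that depends on $w$ has absolute value at most $c$, and the rest affects neither his algorithm nor his regret. Integrate the tail bound above and add the error $3c/T$ from Lemma~\ref{lemnet}. This gives $\E R_1=O(c\sqrt{N\ln T/T})$, and $\E R_i=O(c\sqrt{\ln T/T})$ for $i\in\mU$. Hence $\E\varepsilon=O(N^2BD\sqrt{\ln T/T})$. Apply Theorem~\ref{throbust} to each path and use Jensen's inequality.
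\end{proof}

This bounds the number of rounds, not the computation in each round. The planner's set can be exponentially large in $N$, and \eqref{CP} includes knapsack problems.

\section{Generalizations}\label{secgen}

Assumption (A2) was used to write valuations as means of tariffs and to bound interference. With all-or-nothing objections, the second use needs only boundedness. This gives a more general statement.

Let $\mC\subset\R^{n_1}\times\dots\times\R^{n_N}$ be compact and contain $0$, and let $X_i\subset\R^{n_i}$ be its projections. A \emph{menu} for user $i$ is a uniformly bounded family of tariffs on $X_i$, jointly Borel in the parameter and the allocation. We require that all its members vanish at $0$ and that it contains the zero function. Given $H>0$, run the mechanism of Section~\ref{secmech} with $\mR=\{0,1\}$, lexicographic maps $e_i$, $F=2H$ and $c=3NH$, and let the monitor of $i$ choose $\varphi_i$ from the menu.

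\begin{theorem}[\textbf{General Menus}]\label{thgen}
Assume (A3) and (A4), and that the maximum in \eqref{CP} is attained. Let each $v_i$ be Borel, with $v_i(0)=0$ and $\sup_{X_i}v_i-\inf_{X_i}v_i\le H$. Suppose that each user's valuation is the mean of a random tariff from his menu. Then parts (i)--(iii) of Theorem~\ref{thmain} hold, and Theorem~\ref{throbust} holds with $H$ in place of $BD$.
\end{theorem}
\begin{proof}
We first recheck Lemma~\ref{lemint}. If $\rho=0$, then $x=w$. If $\rho_{-i}=0$, then $x_i=z_i$ and $x^{-i}=w$. If $r_i=0$, then $x=x^{-i}$ and $z_i=w_i$. So in each of \eqref{int1}--\eqref{int3}, the left side vanishes whenever the right side does. Otherwise the right sides are at least $H$, $H$ and $2H$, and the inequalities follow from the bound on the oscillation of the valuations.

Lemma~\ref{lemfine} holds because $F=2H$. The hypothesis on menus replaces Lemma~\ref{lemrep}, and $\psi_i=v_i$ supports every optimum, with $X_i$ in place of $[0,D]$. The proofs of Lemmas~\ref{lemfeas} and~\ref{lemobj}--\ref{lemeff}, of the first assertion of Lemma~\ref{lemex}, and of Theorem~\ref{throbust} use only these facts, $\varphi_i(0)=0$, and the availability of the zero tariff.
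\end{proof}

The first application is to inelastic traffic. Under (A1), let the valuations be arbitrary nondecreasing right-continuous functions with $v_i(0)=0$ and $v_i(D)\le H$. Step functions are included. These functions are upper semicontinuous, so \eqref{CP} has a solution. Use the tariffs $p\,\mathbf 1\{z\ge\tau\}$ with $p\in[0,H]$ and $\tau\in(0,D]$. A nonzero $v_i$ is the mean of the tariff with $p=v_i(D)$ and $\tau$ drawn from the distribution function $v_i/v_i(D)$. Theorem~\ref{thgen} applies, again with $6N-5$ numbers.

The second application is to vector allocations. Suppose that $v_i(z)=\int e^{\mathrm i\,\omega^\top z}f_i(\omega)\,d\omega$ on $X_i$, where $\int|f_i|\le P$ for a known $P$. Every $C^\infty$ function on a neighborhood of $X_i$ has this form for some $P$, by a smooth cutoff and Fourier inversion. Following \citet{Bar93}, take real parts and subtract $v_i(0)=0$. With $\alpha=\arg f_i$, this gives
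\[
v_i(z)=\int\big[\cos(\omega^\top z+\alpha(\omega))-\cos\alpha(\omega)\big]\,|f_i(\omega)|\,d\omega .
\]
Theorem~\ref{thgen} therefore applies with $H=2P$ and the tariffs $p[\cos(\omega^\top z+\alpha)-\cos\alpha]$, $0\le p\le P$. The messages consist of at most $3\sum_in_i+4N$ numbers. Externalities can be handled as \citet{SA15} suggest: give each agent a copy of the variables that affect him, and put the equality of the copies into $\mC$. This covers wireless power allocation with smooth valuations of the signal-to-interference-and-noise ratio and positive noise.

The third application removes the risk from the equilibrium of Lemma~\ref{lemex}. In the capped setting take $H=BD$, and use the tariffs $qz+p\min(z,\tau)$ with $|q|\le2B$ and $|p|\le B$. Let the monitor of $i$ draw $(p,\tau)$ from $\mu_i$ and set
\[
q=\frac{v_i(x_i^\star)-p\min(x_i^\star,\tau)}{x_i^\star},
\]
or $q=0$ if $x_i^\star=0$. Then $\E q=0$, so the tariff still has mean $v_i$, and it always takes the value $v_i(x_i^\star)$ at $x_i^\star$. In this equilibrium both the allocation and the taxes are nonrandom. Other equilibria may still have random taxes.

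We leave three questions open. We do not know whether the square root in Theorem~\ref{throbust} can be avoided by a deterministic mechanism with $O(N)$ numbers. We do not know whether individual rationality can be obtained for every realization at every equilibrium. Finally, the roles are unequal: the planner sends $N$ numbers, and he keeps the whole surplus when the mean tariffs equal the valuations. A symmetric mechanism with a bounded number of entries per agent would be preferable.

\end{document}
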